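# A short proof of the chi-square limits for graph-based multi-sample tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several samples can be compared by counting the edges of a similarity graph that fall within and between them. Song and Chen showed that three quadratic forms in these counts have chi-square limits under the permutation null. In this paper, we give a short and elementary proof of their theorem. After the adjacency matrix is centered, one second-moment identity lets us replace the permuted labels by independent ones, and the limiting characteristic function can then be computed directly. The proof uses neither Stein's method nor conditioning on the sample sizes. It needs a weaker assumption on hubs, and it shows that the covariance matrices in the test statistics are invertible for large samples.

## 1 Introduction

A nonparametric test is most convenient when its null distribution has a simple approximation. Suppose that we observe $K\ge 2$ independent samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$ and wish to test
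$$H_0:\ F_1=\cdots=F_K .$$
Graph-based tests, which go back to Friedman and Rafsky [7], join similar observations by edges and record which samples each edge connects. Song and Chen [15] built three statistics $S^W$, $S^B$ and $S^A$ from these counts. Their main result [15, Theorem 3.1] is that all three are asymptotically chi-square under the permutation null. Limit theorems of this kind have been reached by several routes.

- **Stein's method and conditioning.** Chen and Friedman [3] apply a normal approximation theorem for locally dependent sums to independent labels, and then condition on the sample sizes. According to [15, Remark 3.2], the proof in [15] extends this method to $S^A$ and then uses results of Styan [16] on singular normal vectors. Zhu and Chen [17] refined the method to cover much denser graphs for two samples.
- **Moments.** Daniels [4] and Pham, Möcks and Sroka [13] control permutation moments of all orders. Huang and Sen [10] adapted this to a multi-sample statistic on graphs whose degrees grow more slowly than every power of the sample size. The conditions in [15] allow larger degrees.
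- **Ranks.** Hájek [8] compared a linear permutation statistic with a sum of independent variables by generating the permutation from the ranks of a uniform sample. Jogdeo [11] extended the comparison to double sums, under negligibility conditions on the weights and regularity conditions on the scores. Shapiro and Hubert [14] combined Jogdeo's work with a central limit theorem for weighted sums over pairs.

Related results are known for random vertex colorings. For example, Barbour and Eagleson [2] split a permutation statistic into degenerate and nondegenerate parts and studied the limit when either dominates. Recently, Athreya et al. [1] characterized the asymptotic normality of the number of monochromatic edges when two colors are assigned independently. The theorem in [15] concerns the joint law of the counts when the sample sizes are fixed.

We take the third route, and [11, 14] are the closest earlier work in method. Our contribution is to show that, with centered weights, this route gives the whole theorem of [15] from a few crude bounds. We prove every estimate that we use. The only limit theorems quoted are the law of large numbers and textbook facts on weak convergence: Lévy's continuity theorem, the Cramér–Wold device, Slutsky's lemma and the continuous mapping theorem.

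## 2 Test statistics and centered weights

Let $G$ be a simple undirected graph on the $N=n_1+\cdots+n_K\ge4$ pooled observations, which we index by $1,\dots,N$. Write $|G|$ for its number of edges and $d_t$ for the degree of node $t$, and put
$$\bar d=\frac{2|G|}{N},\qquad \Delta=\max_t d_t,\qquad V=\sum_{t=1}^N(d_t-\bar d)^2=\sum_{t=1}^N d_t^2-\frac{4|G|^2}{N}.$$
Under the permutation null, $G$ is fixed and the label vector $g=(g_1,\dots,g_N)$ is uniform among the vectors in which each label $i\in\{1,\dots,K\}$ occurs $n_i$ times. Let $R_{ij}=R_{ji}$ count the edges whose two ends carry the labels $i$ and $j$.

For a nonempty subset $J$ of $\mathcal P=\{(i,j):1\le i\le j\le K\}$, define
$$\mathbf R^J=(R_{ij})_{(i,j)\in J},\qquad \Sigma_J=\mathsf{Var}(\mathbf R^J),\qquad S^J=(\mathbf R^J-\mathsf E\mathbf R^J)^T\,\Sigma_J^{-1}\,(\mathbf R^J-\mathsf E\mathbf R^J),$$
with the Moore–Penrose inverse if $\Sigma_J$ is singular. The three statistics of [15] correspond to
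$$W=\{(i,i):1\le i\le K\},\qquad B=\mathcal P\setminus W,\qquad A=\mathcal P\setminus\{(K-1,K)\}.$$

We center the adjacency matrix at the edge density $\rho=|G|/\binom N2$. That is, we set $w_{uv}=I_{\{u,v\}\in G}-\rho$ for $u\ne v$, and $w_{tt}=0$. Then
$$\sum_{u<v}w_{uv}=0,\qquad \sum_u w_{ut}=d_t-\bar d,\qquad U:=\sum_{u<v}w_{uv}^2=(1-\rho)|G|. \tag{1}$$
For a symmetric real function $h$ of two labels and any $x\in\{1,\dots,K\}^N$, let
$$T_h(x)=\sum_{u<v}w_{uv}\,h(x_u,x_v).$$
The sum $\sum_{u<v}h(g_u,g_v)$ is not random, so $T_h(g)$ differs from $\sum_{i\le j}h(i,j)R_{ij}$ by a constant. Also, $\mathsf ET_h(g)=0$ because the weights sum to zero. Hence
$$T_h(g)=\sum_{i\le j}h(i,j)\,(R_{ij}-\mathsf ER_{ij}). \tag{2}$$

Theorem 2.1 is the only moment computation that we need for dependent labels.

**Theorem 2.1.** *Let $z_1,\dots,z_N$ be exchangeable random variables with finitely many values, and let $\eta_{uv}=\eta(z_u,z_v)$ for a symmetric real function $\eta$. Put $c_2=\mathsf E\eta_{12}^2$, $c_1=\mathsf E\eta_{12}\eta_{13}$ and $c_0=\mathsf E\eta_{12}\eta_{34}$. Then*
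$$\mathsf E\Big(\sum_{u<v}w_{uv}\eta_{uv}\Big)^2=Uc_2+(V-2U)c_1+(U-V)c_0\le(4U+2V)\,c_2 .$$

The proof, given in Appendix A, sorts pairs of indices by their overlap, as in classical permutation variance computations [4].

## 3 Asymptotics

Throughout, $K$ is fixed, $N\to\infty$, and $n_i/N\to\lambda_i\in(0,1)$ for each $i$. For an edge $e$, let $A_e$ consist of the edges that meet $e$, including $e$ itself. Let $B_e$ consist of the edges that meet some member of $A_e$. The hypotheses of [15, Theorem 3.1] are
$$|G|\asymp N,\qquad V\asymp N,\qquad \sum_{e\in G}|A_e||B_e|=o(N^{3/2}). \tag{3}$$
Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$; see Remark 3.4 for this convention. The conclusion in [15] is that $S^W\to\chi^2_K$, $S^B\to\chi^2_b$ and $S^A\to\chi^2_a$ in distribution, where $b=\operatorname{rank}\Sigma_B$ and $a=\operatorname{rank}\Sigma_A$. We prove the following stronger form.

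**Theorem 3.1.** *Suppose that*
$$|G|\asymp N,\qquad V\asymp N,\qquad \Delta=o(\sqrt N). \tag{4}$$
*Let $J$ be a nonempty proper subset of $\mathcal P$. Then $\Sigma_J$ is invertible for all large $N$, and $S^J\to\chi^2_{|J|}$ in distribution under the permutation null. In particular,*
$$S^W\to\chi^2_K,\qquad S^B\to\chi^2_{K(K-1)/2},\qquad S^A\to\chi^2_{K(K+1)/2-1}.$$

Appendix B contains the complete proof.

**Remark 3.2.** Theorem 3.1 contains the theorem of [15]. Each of the $\Delta$ edges at a node of maximum degree has $|B_e|\ge|A_e|\ge\Delta$. Thus $\Delta^3\le\sum_e|A_e||B_e|$, and (3) implies (4). For large $N$, invertibility gives $b=K(K-1)/2$ and $a=K(K+1)/2-1$. In [15], the invertibility of $\Sigma_B$ and $\Sigma_A$ was examined only numerically. For $K=2$, the limit of $S^W$ under (4) is also covered by [17, Theorem 1].

**Remark 3.3.** The proof is simpler than the conditioning route in three places.

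- That route returns from independent labels to permuted ones by conditioning on an event whose probability tends to zero. Here the two labelings are built on one probability space, and by Theorem 2.1 it suffices that they agree at a single node with probability tending to one.
- The normal approximation theorem for locally dependent sums is replaced by a Taylor expansion of one product.
- The explicit covariance formulas of [15, Theorem 2.1] and the theory of singular normal vectors are not needed. The limiting variance of $T_h(g)/\sqrt N$ is a sum of squares that vanishes only for constant $h$, which handles all three statistics at once.

The individual devices are classical. The coupling is that of [8, 11], and the decomposition of $h$ is Hoeffding's [9]. Quadratic forms are treated as martingales in [5], the product is the one used by McLeish [12], and the variance bound is a simple form of the Efron–Stein inequality [6].

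**Remark 3.4.** The first two conditions in (3) are written "$\sim O(N)$" in [15]. In this line of work the notation means "of the same order as $N$"; see [3, Remark 5.2] and [17, Section 1.2]. It cannot be read as an upper bound alone, because the claim about $S^A$ would then fail for a path. However, the lower bound on $V$ is not needed for $S^B$, nor for $S^W$ when $K\ge3$. For regular graphs with $|G|\asymp N$, where $V=0$, we also have $S^A\to\chi^2_a$. These facts are proved in Appendix C, together with an example showing that (4) is strictly weaker than (3).

## 4 Discussion

We have derived the null limits of the multi-sample edge-count statistics from one identity and one martingale. Each condition in (4) has a visible role. The upper bounds on $|G|$ and $V$ allow the passage to independent labels. Together with the bound on $\Delta$, they give normality. The lower bounds make the limit nonsingular. We have kept to the sparse setting of [15], and we do not treat the dense graphs of [17] or the behavior of the tests under alternatives.

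## Appendix A. Proof of Theorem 2.1

Expand the square as $\sum_{e,e'}w_ew_{e'}\,\mathsf E\eta_e\eta_{e'}$, where $e$ and $e'$ run over all two-element sets of nodes. By exchangeability, $\mathsf E\eta_e\eta_{e'}=c_{|e\cap e'|}$. Let $m_k$ be the sum of $w_ew_{e'}$ over the ordered pairs with $|e\cap e'|=k$. By (1),
$$m_2=U,\qquad m_1+2m_2=\sum_t\Big(\sum_u w_{ut}\Big)^2=V,\qquad m_0+m_1+m_2=\Big(\sum_e w_e\Big)^2=0 .$$
Hence $m_1=V-2U$ and $m_0=U-V$, which gives the identity. The inequality follows because $|c_0|,|c_1|\le c_2$ by Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 3.1

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. Since $\rho\to0$, we may therefore assume by (1) and (4) that
$$U/N\to\alpha\in(0,\infty),\qquad V/N\to\beta\in(0,\infty).$$
In Steps 1–3 we fix a symmetric function $h$. The letter $C$ denotes nonrandom constants that do not depend on $N$ or on the nodes involved.

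**Step 1: Passing to independent labels.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. We label the nodes in two ways.

- Cut $(0,1)$ into consecutive intervals of lengths $\lambda_1,\dots,\lambda_K$, and set $X_t=i$ if $\xi_t$ lies in the $i$th interval.
- Cut $\{1,\dots,N\}$ into consecutive blocks of sizes $n_1,\dots,n_K$, and set $g_t=i$ if the rank of $\xi_t$ among $\xi_1,\dots,\xi_N$ lies in the $i$th block.

Then $g$ has the permutation null distribution, and $X=(X_1,\dots,X_N)$ has independent coordinates with $\mathsf P(X_t=i)=\lambda_i$. The pairs $z_t=(g_t,X_t)$, $1\le t\le N$, are exchangeable.

By the law of large numbers, applied given $\xi_1$, the rank of $\xi_1$ divided by $N$ tends to $\xi_1$ almost surely. The block endpoints divided by $N$ tend to the interval endpoints, and $\xi_1$ is almost surely not one of the latter. Thus $\mathsf P(g_1\ne X_1)\to0$.

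Apply Theorem 2.1 to $\eta_{uv}=h(g_u,g_v)-h(X_u,X_v)$. The variable $\eta_{12}$ is bounded, and it vanishes unless $g_1\ne X_1$ or $g_2\ne X_2$. Therefore
$$\mathsf E\big(T_h(g)-T_h(X)\big)^2\le C\,(U+V)\,\mathsf P(g_1\ne X_1)=o(N). \tag{5}$$

**Step 2: The variance.** Put $\mu=\mathsf Eh(X_1,X_2)$ and $f(i)=\mathsf Eh(i,X_1)-\mu$, and define the symmetric function $q$ by
$$h(i,j)=\mu+f(i)+f(j)+q(i,j). \tag{6}$$
Then $\mathsf Ef(X_1)=0$, and $\mathsf Eq(i,X_1)=0$ for every $i$. By (1),
$$T_h(X)=\sum_{t=1}^N D_t,\qquad D_t=(d_t-\bar d)f(X_t)+\sum_{u<t}w_{ut}\,q(X_u,X_t),$$
and $\mathsf E(D_t\mid X_1,\dots,X_{t-1})=0$.

The variables $f(X_t)$ and $q(X_u,X_v)$, $u<v$, are pairwise orthogonal. Indeed, of any two, one involves a coordinate that is absent from the other, and averaging over that coordinate gives zero. So, with $Q=N^{-1}\sum_tD_t^2$,
$$\mathsf EQ=\frac{\mathsf ET_h(X)^2}{N}\ \longrightarrow\ \sigma^2(h):=\alpha\,\mathsf Eq(X_1,X_2)^2+\beta\,\mathsf Ef(X_1)^2 . \tag{7}$$

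**Step 3: The normal limit.** Let $s_t=\sum_u|w_{ut}|$. Then $s_t\le d_t+\bar d\le2\Delta$, and
$$\sum_ts_t^2\le\sum_t(d_t+\bar d)^2=V+4N\bar d^{\,2}\le CN .$$
Since $|d_t-\bar d|\le s_t$, every outcome satisfies
$$|D_t|\le Cs_t,\qquad Q\le C,\qquad \max_t|D_t|/\sqrt N\le C\Delta/\sqrt N\to0. \tag{8}$$

Changing the single coordinate $X_u$ changes $D_u^2$ by at most $Cs_u^2$. For $t\ne u$, it changes $D_t$ by at most $C|w_{ut}|$, and hence $D_t^2$ by at most $C\Delta|w_{ut}|$. So it changes $Q$ by at most $C\Delta s_u/N$. By independence, the same bound holds for the $u$th increment of the martingale $\mathsf E(Q\mid X_1,\dots,X_u)$. These increments are orthogonal, so
$$\mathsf{Var}(Q)\le \frac{C\Delta^2}{N^2}\sum_us_u^2\le\frac{C\Delta^2}{N}\to0 .$$
Together with (7), this gives $Q\to\sigma^2(h)$ in probability.

Let $\mathrm i=\sqrt{-1}$ and $\Pi=\prod_{t=1}^N(1+\mathrm iD_t/\sqrt N)$. Successive conditioning gives $\mathsf E\Pi=1$. The expansion $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ and (8) give
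$$\Pi=\exp\Big(\mathrm i\,\frac{T_h(X)}{\sqrt N}+\frac Q2+r\Big),\qquad |r|\le \frac{C}{N^{3/2}}\sum_t|D_t|^3\le\frac{C\Delta}{\sqrt N}\,Q\to0 .$$
Thus $Q/2+r$ is uniformly bounded and tends to $\sigma^2(h)/2$ in probability. Taking expectations,
$$1=e^{\sigma^2(h)/2}\;\mathsf E\exp\big(\mathrm i\,T_h(X)/\sqrt N\big)+o(1).$$
Applying this to $\theta h$ for each real $\theta$ shows that the characteristic function of $T_h(X)/\sqrt N$ tends to $e^{-\theta^2\sigma^2(h)/2}$. By Lévy's theorem, (5) and (7),
$$\frac{T_h(g)}{\sqrt N}\to\mathcal N\big(0,\sigma^2(h)\big)\ \text{ in distribution},\qquad \frac{\mathsf ET_h(g)^2}{N}\to\sigma^2(h). \tag{9}$$

**Step 4: The chi-square limit.** Let $Z=(\mathbf R^J-\mathsf E\mathbf R^J)/\sqrt N$. For $y\in\mathbb R^J$, let $h_y$ be the symmetric function that equals $y$ on $J$ and $0$ on $\mathcal P\setminus J$. By (2), $y^TZ=T_{h_y}(g)/\sqrt N$. Since $f$ and $q$ depend linearly on $h$, we have $\sigma^2(h_y)=y^T\Gamma y$ for a symmetric matrix $\Gamma$. Now (9) and the Cramér–Wold device give
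$$Z\to\mathcal N(0,\Gamma)\ \text{ in distribution},\qquad \Sigma_J/N\to\Gamma .$$

Suppose that $y^T\Gamma y=0$. As $\alpha$, $\beta$ and all the $\lambda_i$ are positive, (7) forces $f=0$ and $q=0$, so $h_y$ is constant by (6). It vanishes on the nonempty set $\mathcal P\setminus J$, so $y=0$. Hence $\Gamma$ is positive definite. It follows that $\Sigma_J$ is invertible for large $N$, and
$$S^J=Z^T(\Sigma_J/N)^{-1}Z\to\chi^2_{|J|}$$
in distribution. ∎

## Appendix C. The conditions on the graph

This appendix proves the claims in Remark 3.4. It is not used in the proof of Theorem 3.1.

**Dropping the lower bound on $V$.** Suppose that $V\asymp N$ in (4) is weakened to $V\le CN$. Then $\beta$ may be zero, which affects only the positive definiteness in Step 4. The equation $y^T\Gamma y=0$ still forces $q=0$, so $h_y(i,j)=\phi(i)+\phi(j)$ with $\phi=f+\mu/2$.

If $J=B$, then $2\phi(i)=h_y(i,i)=0$. If $J=W$ and $K\ge3$, then $2\phi(i)=h_y(i,j)+h_y(i,k)-h_y(j,k)=0$ for distinct $i,j,k$. In both cases $y=0$, and the conclusion of Theorem 3.1 holds.

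**Regular graphs.** The vector $\mathbf R^J-\mathsf E\mathbf R^J$ lies in the range of $\Sigma_J$. So, whenever $\Sigma_J\ne0$, Cauchy–Schwarz gives
$$S^J=\max_L\frac{(L-\mathsf EL)^2}{\mathsf{Var}(L)}, \tag{10}$$
where $L$ runs over the affine functions of $\mathbf R^J$ with positive variance. Every $R_{ij}$ is an affine function of $\mathbf R^A$, because the counts sum to $|G|$.

If $G$ is $d$-regular, then $2R_{ii}+\sum_{j\ne i}R_{ij}=dn_i$, so $\mathbf R^A$ is in turn an affine function of $\mathbf R^B$. Hence $a=b$, and $S^A=S^B$ by (10). When $|G|\asymp N$, the degree $d$ is bounded, and the result just proved for $S^B$ gives $S^A\to\chi^2_a$.

**Paths.** A path has $|G|=N-1$, $V=2-4/N$ and $\sum_e|A_e||B_e|\le15N$, so it satisfies all the upper bounds in (3). The number of its two end nodes that carry label $1$ is
$$L=2n_1-2R_{11}-\sum_{j>1}R_{1j}.$$
The law of $L$ tends to the binomial law with parameters $2$ and $\lambda_1$. On the event $L=2$, the ratio in (10) tends to $2(1-\lambda_1)/\lambda_1$. For $\lambda_1<1/2$ we obtain
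$$\liminf_{N\to\infty}\mathsf P(S^A\ge1/\lambda_1)\ge\lambda_1^2 .$$
Chi-square tails decay exponentially. For small $\lambda_1$, this bound therefore rules out every limit $\chi^2_a$ with $a\le K(K+1)/2$.

**A graph satisfying (4) but not (3).** Let $N=m^5$. Take a complete graph on $m$ nodes, attach $m^2$ leaves to each of them, and arrange all remaining nodes in a separate cycle. As $m\to\infty$, we have $|G|/N\to1$, $V/N\to1$ and $\Delta/N^{2/5}\to1$, so (4) holds. Each of the $m^3$ edges ending in a leaf has $|A_e|\ge m^2$ and $|B_e|\ge m^3$. Thus $\sum_e|A_e||B_e|\ge N^{8/5}$, and (3) fails.
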